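# ℓp-Regularized Least Squares (0<p<1): An Unconditional Link to Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yukawa and Amari linked $\ell_p$-regularized least squares to orthogonal matching pursuit (OMP) under the hypothesis that their greedy path of critical points reaches an ordinary least squares (OLS) solution. We show that this hypothesis fails with probability exponentially close to one for overdetermined Gaussian designs of bounded aspect ratio, and we establish the link without it. For every design, every response and every $p\in(0,1)$, a path of critical points runs from the origin to an OLS solution without retracing itself, and activates new variables exactly at the OMP iterates. For almost every response, one explicit vector field and one local pivot rule generate such a path, and it extends the greedy path. If OMP takes $s$ steps, the path has at most $(3^s-1)/2$ smooth arcs, and this bound is attained for all $s$ and $p$. Finally, the intermediate OMP iterates are strict local minima of the $\ell_p$-constrained problem when $p<1/2$, and are never local minima when $p>1/2$.

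## I. Introduction

Let $y\in\mathbb R^d$ be a response, and let $X=[x_1\ \cdots\ x_n]^{\mathsf T}\in\mathbb R^{n\times d}$ be a design of any shape and rank. For $0<p<1$, put
$$\varphi(\beta):=\tfrac12\|X^{\mathsf T}\beta-y\|^2,\qquad F_p(\beta):=\tfrac1p\sum_{i=1}^n|\beta_i|^p .$$
We consider the constrained and the penalized problem,
$$(\mathcal P_c^p)\qquad \text{minimize }\varphi(\beta)\ \text{ subject to }F_p(\beta)\le c,\tag{1}$$
$$(\mathcal L_\lambda^p)\qquad \text{minimize }\varphi(\beta)+\lambda F_p(\beta).\tag{2}$$

For $p=1$, least angle regression with the Lasso modification traces a continuous path of solutions [3], and its relation to OMP [4] is studied in [5]. For $p<1$, global minima jump. Yukawa and Amari [1] therefore followed the critical points, which (1) and (2) share. Their *greedy path* leaves the origin and activates the most correlated variable at each breakpoint. It stops if an active variable returns to zero. Their link theorem [1, Theorem 6] says that, **if** this path reaches an OLS solution, then its breakpoints are the OMP iterates. An example in [1] shows that it need not get there.

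The closest later result is due to Jeong, Yukawa and Amari [2]. They showed that a least squares solution whose support indexes linearly independent vectors is connected to the origin by critical points. Applying this to each OMP iterate gives a route that falls back to the origin after every step. That route needs each target in advance, retraces itself, and does not continue the greedy path. For the minimax concave penalty, Zhang [6] obtained a piecewise linear critical path from the origin to a least squares fit for almost all data. His construction uses quadratic spline penalties, whose slope at zero is finite. The method of [7] covers $\ell_p$ penalties but allows jumps.

This paper removes the hypothesis from the link theorem by continuing the greedy path wherever it stops. The results fall into three parts.

The first part (Section II) describes how critical points connect the least squares fits on subsets of the variables. For almost all data, exactly one branch leaves such a fit for each admissible active set, and the branches are joined in pairs by smooth arcs.

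The second part (Section III) contains the main theorem. A pivot rule, playing the role of the Lasso modification, leads from each OMP iterate to the next while the newest variable stays active. The rule uses no knowledge of an OLS solution. A limiting argument then gives the link for all data, including degenerate and underdetermined systems.

The third part (Sections IV and V) shows that pivots are typically unavoidable and finds the exact worst-case length of the path. It also shows that $p=1/2$ is the threshold for the OMP iterates to be local minima of (1).

Several tools are classical. The pairing argument is that of Lemke and Howson [8], with a changing dimension as in [9] and an orientation in the manner of [10]. The use of Sard's theorem and of a determinantal vector field comes from homotopy methods [11], [12].

## II. Arcs of Critical Points

### A. Critical Points and Breakpoints

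Write $q:=1-p$, $G:=XX^{\mathsf T}$ and $r(\beta):=-\nabla\varphi(\beta)=Xy-G\beta$. As in [1], $\beta$ is *critical* if, for some $\lambda\ge0$,
$$r_i(\beta)=\lambda\,\mathrm{sgn}(\beta_i)|\beta_i|^{-q}\qquad\text{for all } i\in\mathrm{supp}(\beta).\tag{3}$$
Define $\lambda(\beta):=\beta^{\mathsf T}r(\beta)/\|\beta\|_p^p$ and $\lambda(0):=0$. This function is jointly continuous in $(\beta,y)$, because $|\lambda(\beta)|\le\|r(\beta)\|_\infty\|\beta\|_\infty^q$. A point is critical if and only if
$$\lambda(\beta)\ge0\quad\text{and}\quad \beta_ir_i(\beta)=\lambda(\beta)|\beta_i|^p\ \text{ for all }i.\tag{4}$$

Call an index set $J$ *independent* if the vectors $x_i$, $i\in J$, are linearly independent. In that case, let $\beta^J$ be the unique minimizer of $\varphi$ among vectors supported in $J$. We call the points $\beta^J$ *breakpoints*, including $\beta^\emptyset=0$. For $I\neq\emptyset$, let
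$$\mathcal C_I:=\{\beta\text{ critical}:\ \mathrm{supp}(\beta)=I,\ \lambda(\beta)>0\}.$$
On $\mathcal C_I$, the Hessian of $\varphi+\lambda F_p$ in the active variables is
$$K(\beta)=G_{II}-q\,\mathrm{diag}\big(|r_i(\beta)/\beta_i|\big)_{i\in I}.\tag{5}$$

**Lemma 1 (Limits of critical points).**

1. Every critical point satisfies $\|X^{\mathsf T}\beta\|\le\|y\|$. Hence the critical points supported in an independent set $S$ are bounded. Those with $\lambda=0$ are exactly the points $\beta^J$, $J\subseteq S$.
2. Let $\beta_m$ be critical for the response $y_m$, and let $(\beta_m,y_m)\to(\beta,y)$. Then $\beta$ is critical for $y$. If $\lambda(\beta)>0$, then $\beta_m$ has the support and signs of $\beta$ for all large $m$.

*Proof:* The inequality $\beta^{\mathsf T}r\ge0$ reads $\|X^{\mathsf T}\beta\|^2\le y^{\mathsf T}X^{\mathsf T}\beta$. For $\lambda=0$, (3) is the normal equation on the support. This proves the first statement.

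Condition (4) passes to the limit. If an index $i\notin\mathrm{supp}(\beta)$ is active for infinitely many $m$, then the identity $\lambda=|r_i||\beta_i|^q$ for active indices forces $\lambda(\beta)=0$. ∎

**Definition 1 (Regular response).** The response $y$ is *regular* on an independent set $S$ if, for every nonempty $I\subseteq S$,

- (R1) $\mathrm{supp}(\beta^I)=I$;
- (R2) the matrix $[K(\beta),\ \nabla_IF_p(\beta)]$ has rank $|I|$ at every $\beta\in\mathcal C_I$.

**Lemma 2 (Regularity is generic).** Fix $X$ and $p$. Almost every $y$ is regular on all independent sets. If $S$ is independent, then $y=X^{\mathsf T}\beta_o$ is regular on $S$ for almost every $\beta_o$ supported in $S$.

*Proof:* The conditions for $I$ depend only on $b_I:=(Xy)_I$. Condition (R1) excludes finitely many hyperplanes. Condition (R2) says that $b_I$ is a regular value of the smooth map
$$(\beta_I,\lambda)\mapsto G_{II}\beta_I+\lambda\nabla_IF_p(\beta),\qquad \beta_I\in(\mathbb R\setminus\{0\})^I,\ \lambda>0.\tag{6}$$
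By Sard's theorem [13], this excludes a null set. Finally, $b_I$ is a surjective linear function of $y$, and also of $\beta_o$. ∎

### B. Branches at a Breakpoint

It was observed in [1] that a vanishing coordinate behaves like $\lambda^{1/q}$. This scaling gives existence and uniqueness of the branches.

**Lemma 3 (Branches).** Let $I\ne\emptyset$ be independent and let $J\subseteq I$. Suppose that $\mathrm{supp}(\beta^J)=J$ and that $r_i(\beta^J)\neq0$ for $i\in I\setminus J$. Then there are a neighborhood $U$ of $\beta^J$ and a $C^1$ curve $\gamma$ with $\gamma(0)=\beta^J$ such that, for all small $t>0$:

1. $\gamma(t)$ is the unique point of $\mathcal C_I\cap U$ with $\lambda=t$;
2. $\det K(\gamma(t))$ has the sign $(-1)^{|I\setminus J|}$.

*Proof:* Let $t>0$, and let $\beta$ be supported in $I$ and close to $\beta^J$. Then $\beta\in\mathcal C_I$ with $\lambda(\beta)=t$ if and only if
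$$r_i(\beta)-t\,\mathrm{sgn}(\beta_i)|\beta_i|^{-q}=0\quad(i\in J),$$
$$\beta_i-\mathrm{sgn}(r_i(\beta))\,|t/r_i(\beta)|^{1/q}=0\quad(i\in I\setminus J).$$
Since $1/q>1$, this system is $C^1$ near $(\beta^J,0)$. Its Jacobian in $\beta_I$ at that point is block triangular, with diagonal blocks $-G_{JJ}$ and the identity. The implicit function theorem gives the first statement.

As $t\downarrow0$, the ratio $|r_i/\beta_i|$ tends to $0$ for $i\in J$ and to $\infty$ for $i\in I\setminus J$. By (5),
$$\det K\Big/\prod_{i\in I\setminus J}\big(-q|r_i/\beta_i|\big)\longrightarrow\det G_{JJ}>0,$$
where the empty determinant is $1$. ∎

We call this curve the *branch* $(I,J)$. If $y$ is regular on $S$, the branch exists for all $J\subseteq I\subseteq S$ with $I\neq\emptyset$. Indeed, $r_i(\beta^J)=0$ for some $i\in S\setminus J$ would give $\beta^{J\cup\{i\}}=\beta^J$, contrary to (R1).

### C. Pairing of Branches

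With $\mathrm{adj}$ denoting the adjugate, define on $\mathcal C_I$ the vector field
$$v(\beta):=\mathrm{adj}(K(\beta))\,\nabla_IF_p(\beta).\tag{7}$$

**Proposition 1 (Arcs).** Let $y$ be regular on $S$, and let $\emptyset\ne I\subseteq S$.

1. The set $\mathcal C_I$ is a disjoint union of finitely many closed loops and exactly $2^{|I|-1}$ smooth open arcs. The two ends of an arc are distinct branches $(I,J)$ and $(I,J')$. Each branch is an end of exactly one arc.
2. The field $v$ is tangent to $\mathcal C_I$ and never vanishes. On the branch $(I,J)$, it points away from $\beta^J$ if $|I\setminus J|$ is odd, and towards $\beta^J$ otherwise.

*Proof:* The graph of $\lambda$ over $\mathcal C_I$ is a regular level set of (6), and $\lambda$ is smooth on vectors with support $I$. Hence $\mathcal C_I$ is a smooth one-dimensional manifold.

By Lemma 1, a sequence in $\mathcal C_I$ with $\lambda\to0$ is bounded and accumulates only at the distinct points $\beta^J$, $J\subseteq I$. So, for small $\varepsilon$, the part of $\mathcal C_I$ with $\lambda<2\varepsilon$ consists of the $2^{|I|}$ disjoint branches. Again by Lemma 1, the part with $\lambda\ge\varepsilon$ is compact. It is a one-dimensional manifold with one boundary point on each branch and no others. Such a manifold is a finite disjoint union of circles and closed intervals [13]. This proves the first statement.

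The vector $(v,-\det K)$ lies in the kernel of $[K,\nabla_IF_p]$. Its entries are the maximal minors of that matrix up to sign, so it is nonzero by (R2). It therefore spans the tangent line of the graph of $\lambda$ over $\mathcal C_I$. Thus $v\neq0$, and the derivative of $\lambda$ along $v$ is $-\det K$. Lemma 3 gives the sign of this derivative on each branch. ∎

**Corollary 1 (The graph of breakpoints).** Let $G$ be positive definite and let $y$ be regular on $\{1,\dots,n\}$. The $2^n$ breakpoints and the $(3^n-1)/2$ arcs form a connected graph. Some walk from the origin to the OLS solution uses every arc exactly once.

*Proof:* The number of arcs is $\sum_{I\ne\emptyset}2^{|I|-1}=(3^n-1)/2$. For $J\neq\emptyset$, the arc beginning with $(J,J)$ leads to a proper subset of $J$, so the graph is connected. The origin has degree $2^n-1$, and any other $\beta^J$ has degree $2^{n-|J|}$. Only the origin and the OLS solution have odd degree, so Euler's theorem applies. ∎

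The connectedness in Corollary 1 is essentially the result of [2].

## III. The Pivoting Path and OMP

### A. Main Theorem

A *run of OMP* starts from $I_0=\emptyset$ and $\beta^{(0)}=0$. While $r(\beta^{(k-1)})\ne0$, it sets
$$j_k\in\operatorname*{argmax}_j|r_j(\beta^{(k-1)})|,\qquad I_k:=I_{k-1}\cup\{j_k\},\qquad\beta^{(k)}:=\beta^{I_k}.$$
The current residual is orthogonal to the vectors already selected, but not to $x_{j_k}$. Hence every $I_k$ is independent, and the run ends at an OLS solution after $s\le\operatorname{rank}X$ steps.

**Definition 2 (Pivoting path).** Keep an ordered list $L$ and an active set $I$, both initially empty. Start with $J=\emptyset$, and repeat the following at the breakpoint $\beta^J$.

1. *Selection.* Suppose that every index of $L$ lies in $J$. Stop if $r(\beta^J)=0$. Otherwise choose $j\in\operatorname{argmax}_j|r_j(\beta^J)|$, append it to $L$, and add it to $I$.
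2. *Pivot.* Suppose instead that some index of $L$ lies outside $J$, and take the earliest one. Remove it from $I$ if it belongs to $I$, and add it to $I$ if it does not.
3. *Motion.* After either step, leave along the branch $(I,J)$. Follow the arc to its other end $(I,J')$, and replace $J$ by $J'$.

The greedy path of [1, Definition 4] is this procedure, stopped when a pivot is first called for.

**Theorem 1 (Unconditional link to OMP).** Let $0<p<1$, let $X$ and $y$ be arbitrary, and take any run of OMP.

1. There is a continuous, piecewise $C^1$ path of critical points from the origin to the OLS solution $\beta^{(s)}$, consisting of $s$ legs, with these properties:
   - the $k$th leg runs from $\beta^{(k-1)}$ to $\beta^{(k)}$ and is supported in $I_k$;
   - on the $k$th leg, $\lambda>0$ and $\beta_{j_k}\ne0$ at all but finitely many times;
   - no point with $\lambda>0$ is visited twice.

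   In particular, the points where a variable becomes active for the first time, together with the endpoint, are exactly the OMP iterates in their order.

2. Suppose that $y$ is regular on $I_s$, as is the case for almost every $y$. Then the pivoting path, with ties broken as in the run, is well defined and is such a path. It agrees with the greedy path for as long as the latter continues. Its $k$th leg has at most $3^{k-1}$ arcs, and every arc is traversed in the direction of (7).

Here "piecewise $C^1$" means $C^1$ outside finitely many parameter values. We first illustrate the rule on the instance where the greedy path of [1] stops.

**Example 1 (Two pivots).** In [1, Example A.3], the greedy path visits $\beta^{\{1\}}$ and $\beta^{\{1,3\}}$, activates the index $2$, and stops at $\beta^{\{3\}}$. At that moment $L=(1,3,2)$, $I=\{1,2,3\}$ and $J=\{3\}$. The pivot removes the index $1$. According to the arcs computed in [1], the path then moves to $\beta^{\{2,3\}}$. A second pivot restores the index $1$, and the next arc ends at the OLS solution.

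### B. Proof for Regular Responses

Write $[k]:=\{1,\dots,k\}$. The next lemma does not require the order of the indices to be greedy.

**Lemma 4 (One leg).** Let $[k]$ be independent, let $y$ be regular on it, and let $L=(1,\dots,k)$. Start along the branch $([k],[k-1])$, and alternate motions and pivots. Then $\beta^{[k]}$ is reached after at most $3^{k-1}$ arcs. These arcs are distinct, their supports contain $k$, and each is traversed in the direction of $v$.

*Proof:* Form an auxiliary graph whose vertices are the $2\cdot3^{k-1}$ pairs
$$(I,J),\qquad J\subseteq I\subseteq[k],\quad k\in I.$$
Join two vertices by an *arc edge* if they are the two ends of one arc. By Proposition 1, every vertex has exactly one arc edge.

If $[k-1]\not\subseteq J$, join $(I,J)$ by a *pivot edge* to $(I\triangle\{i\},J)$, where $i:=\min([k-1]\setminus J)$ and $\triangle$ is the symmetric difference. This operation is an involution without fixed points, and it keeps $k$ in $I$. Every vertex therefore has exactly one pivot edge, except for
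$$([k],[k-1])\qquad\text{and}\qquad([k],[k]),$$
which have none.

These two vertices have degree one and all others have degree two. Hence they are the ends of a simple path, along which arc edges and pivot edges alternate. This is precisely the sequence produced by Definition 2. It contains at most $3^{k-1}$ arc edges.

At the first departure, $|I\setminus J|=1$. By Proposition 1, an arc entered with $|I\setminus J|$ odd is traversed along $v$ and ends with $|I\setminus J|$ even. The next pivot makes $|I\setminus J|$ odd again. ∎

*Proof of Theorem 1.2:* Relabel the variables so that $j_k=k$. Suppose that the path has reached $\beta^{(k-1)}$ with $L=(1,\dots,k-1)$ and $I=J=[k-1]$. This holds initially for $k=1$. The selection step appends $k$, and Lemma 4 leads to $\beta^{(k)}$ with $I=J=[k]$. By induction, the path stops at $\beta^{(s)}$.

The largest active index on an arc of the $k$th leg is $k$, so different legs share no arc. The remaining claims follow from Lemma 4 and Definition 2. ∎

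### C. Proof for Arbitrary Responses

The real field with the exponential function is o-minimal [14]. The triangulation theorem and the piecewise differentiability of definable curves [15, Chapters 7 and 8] therefore give the following.

**Fact 1.** Let a compact set be described by a finite Boolean combination of equations and inequalities that are polynomial in the $\beta_i$ and the $|\beta_i|^p$. Then it has finitely many connected components. Any two distinct points of one component are joined within the set by an injective, continuous, piecewise $C^1$ curve.

*Proof of Theorem 1.1:* Fix $k$, and let
$$\mathcal A_k:=\{\beta\text{ critical}:\ \mathrm{supp}(\beta)\subseteq I_k,\ \text{ and }(\beta_{j_k}\ne0\text{ or }\lambda(\beta)=0)\}.$$
This set is compact by Lemma 1, and Fact 1 applies to it by (4). It contains the distinct points $\beta^{(k-1)}$ and $\beta^{(k)}$. We claim that they lie in the same component.

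Otherwise, $\mathcal A_k$ is covered by two disjoint open sets $U\ni\beta^{(k-1)}$ and $V\ni\beta^{(k)}$. By Lemma 2, there are responses $y_m\to y$ that are regular on $I_k$. Apply Lemma 4 to $y_m$, keeping the order $j_1,\dots,j_k$. This gives a path $\Gamma_m$ between the fits of $y_m$ on $I_{k-1}$ and on $I_k$.

For large $m$, these two fits lie in $U$ and $V$, respectively. Hence $\Gamma_m$ contains a point outside $U\cup V$. By Lemma 1, a subsequence of these points converges to a critical point $\beta\notin U\cup V$ for $y$, supported in $I_k$. The index $j_k$ is active wherever $\lambda>0$ on $\Gamma_m$. So if $\lambda(\beta)>0$, Lemma 1.2 gives $\beta_{j_k}\ne0$. Thus $\beta\in\mathcal A_k$, a contradiction.

Take as the $k$th leg an injective curve in $\mathcal A_k$ supplied by Fact 1. At most $2^k$ of its points have $\lambda=0$, and $j_k$ is active at all the others. Since $\beta_{j_k}=0$ on the earlier legs, no point with $\lambda>0$ is repeated. ∎

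**Remark 1 (Direction of travel).** Where $K$ is positive definite, (7) is a positive multiple of $-K^{-1}\nabla_I\varphi$. This is the generalized Minkowskian direction of [1, Theorem 5]. Formula (7) remains valid, with the same sign, where $K$ is singular or indefinite.

**Remark 2 (Sparse recovery).** If OMP recovers an $s$-sparse vector $\beta_o$ in $s$ steps, the path ends at $\beta_o$ and activates no variable outside its support. By Lemma 2, the pivot rule applies to almost every such $\beta_o$ on a given support.

**Remark 3 (Other selection rules).** The proof uses only that $r_{j_k}(\beta^{(k-1)})\ne0$. Theorem 1 therefore holds for every forward selection rule with this property, once Step 1 is changed accordingly. Section V explains what distinguishes the choice made by OMP.

## IV. Necessity and Number of Pivots

### A. Failure of the Greedy Path

Example A.1 in the appendix shows that pivots can be necessary when $G$ is arbitrarily close to the identity. For large random designs, they are almost always necessary.

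**Theorem 2 (Gaussian designs).** For each $\kappa\ge1$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n\le d\le\kappa n$. Let $X$ have independent standard normal entries, and fix $y\ne0$. With probability at least $1-e^{-\delta n}$, the greedy path fails to reach the OLS solution for every $p\in(0,1)$.

We use the following bound [16, Theorem II.13]. With one column, it controls the norm of a Gaussian vector.

**Fact 2.** For $m\le N$, all singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

*Proof of Theorem 2:* Let $\beta^*$ be the OLS solution. Almost surely, OMP takes $n$ steps and meets no ties. Put $m:=\lfloor\varepsilon n\rfloor$ and $N:=n-m$, where $\varepsilon\le1/100$ is fixed below. No active variable passes through zero on the greedy path. If that path reaches $\beta^*$, then
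$$\mathrm{sgn}(\beta_i^*)=\mathrm{sgn}(\beta_i^{(m)})\qquad\text{for all }i\in I_m.\tag{8}$$
The event (8) does not involve $p$. By rotation and scale invariance, its probability is unchanged if $y$ is standard Gaussian and independent of $X$. We assume this from now on.

*Step 1: Conditioning.* Fix a set $I$ of size $m$, and let $X_I$ be the corresponding rows. Write $X_I^{\mathsf T}=QT$, where $Q$ has orthonormal columns and $T$ is square. Write $y-QQ^{\mathsf T}y=\rho u$ with $\rho>0$ and $\|u\|=1$. Complete $[Q,u]$ to an orthogonal matrix $[Q,u,Q']$, and expand the remaining vectors as
$$X_{I^c}^{\mathsf T}=QB+ua^{\mathsf T}+Q'Z.$$
Given $(y,X_I)$, the arrays $B$, $a$ and $Z$ are independent and standard Gaussian. Let the $N-1$ columns of $W=W(a)$ be an orthonormal basis of $a^\perp$. Call $I$ *good* if

- $\|y\|$, $\rho$ and the singular values of $T$ lie in $[\sqrt d/2,\,2\sqrt d]$;
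- $\|a\|$ and the $m$ singular values of each of $B$ and $BW$ lie in $[\sqrt n/2,\,2\sqrt n]$.

By Fact 2, for large $n$ a given $I$ fails to be good with probability at most $e^{-\delta_0n}$, where $\delta_0>0$ is absolute. Fix $\varepsilon$ so small that $\binom nm\le e^{\delta_0n/2}$. Then all sets $I$ are good with probability at least $1-e^{-\delta_0n/2}$.

As long as OMP selects indices from $I$, its residual lies in the range of $[Q,u]$. Hence the event $\{I_m=I\}$ is determined by $(y,X_I,B,a)$, and so are the signs $\tau_i:=\mathrm{sgn}(\beta^I_i)$. It suffices to condition on these data, with $I$ good, and to bound the probability that $\tau_i\beta_i^*>0$ for all $i\in I$.

Below, $C$ denotes constants depending only on $\kappa$. "With high probability" means outside a set of conditional probability exponentially small in $n$.

*Step 2: The remaining coefficients.* The vector $g:=\beta^*_{I^c}$ minimizes $(\rho-a^{\mathsf T}g)^2+\|Zg\|^2$, and
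$$\beta_I^*=\beta^I_I-T^{-1}Bg.$$
Write $g=\alpha a/\|a\|+W\eta$. Put $z:=Za/\|a\|$ and $Z':=ZW$, which are independent and standard Gaussian. Since $d\ge n$, the matrix $Z'$ has full column rank. Let $P$ be the projection onto its range. Solving the least squares problem gives
$$\alpha=\frac{\rho\|a\|}{\|a\|^2+\|z-Pz\|^2},\qquad Z'\eta=-\alpha Pz.$$
With high probability, $\|z\|\le2\sqrt d$, $\|Z'\|\le3\sqrt d$ and $\|Pz\|\ge\sqrt n/2$. Then $1/C\le\alpha\le C$ and $\|\eta\|\ge1/C$.

Multiplying $Z'$ on the right by an orthogonal matrix preserves its law, fixes $\alpha$ and rotates $\eta$. We may therefore write $\eta=\|\eta\|\,\xi/\|\xi\|$, where $\xi$ is standard Gaussian and independent of $(\alpha,\|\eta\|)$. Condition also on values of $(\alpha,\|\eta\|)$ that satisfy the above bounds. Then
$$\beta_I^*/\|\eta\|=\mu-\zeta/\|\xi\|,\qquad \zeta:=T^{-1}BW\xi,$$
where $\mu$ is a fixed vector with $\|\mu\|\le C$. The covariance of $\zeta$ has its eigenvalues in $[\sigma^2,16]$, where $\sigma:=1/(4\sqrt\kappa)$.

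*Step 3: The signs.* With high probability, $\|\xi\|\le2\sqrt n$. Agreement of the signs then implies
$$\tau_i\zeta_i<2\sqrt n\,|\mu_i|\qquad\text{for all }i\in I.\tag{9}$$
In law, $\zeta=\zeta'+\sigma\omega$, where $\omega$ is standard Gaussian and $\zeta'$ is an independent centered Gaussian vector. With high probability, $\|\zeta'\|\le C\sqrt n$. The numbers $2\sqrt n|\mu_i|+|\zeta_i'|$ then have sum of squares at most $Cn$, so at least $m/2$ of them are bounded by a constant $C'$. Given such a $\zeta'$, the probability of (9) is at most $\Phi(C'/\sigma)^{m/2}$, where $\Phi$ is the normal distribution function. This is exponentially small in $n$.

Summing over the disjoint events $\{I_m=I\}$ completes the proof. ∎

### B. Worst-Case Length

**Theorem 3 (Exact number of arcs).** Let $0<p<1$ and $s\ge1$. Among regular instances on which OMP takes $s$ steps, the largest number of arcs of the pivoting path is exactly $(3^s-1)/2$. If all $x_i$ are required to have unit norm, it is at least $(3^{s-1}+1)/2$.

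*Proof:* Theorem 1.2 gives the upper bound $\sum_{k=1}^s3^{k-1}$. Examples A.2 and A.3 give the lower bounds. ∎

For comparison, Mairal and Yu [17] showed that the Lasso path in $n$ variables has $(3^n+1)/2$ linear segments in the worst case. Theorem 3 concerns the pivoting path and not the shortest route in the graph of Corollary 1. In that graph, $\beta^J$ is within $|J|$ arcs of the origin.

## V. Local Optimality of the OMP Iterates

So far the OMP iterates have been treated only as critical points. For $p<1/2$, both the refitting and the selection of OMP arise from local minimization in (1).

**Theorem 4 (Threshold at $p=1/2$).** Let $0<k<s$, and put $\hat\beta:=\beta^{(k)}$, $J:=\mathrm{supp}(\hat\beta)$, $\hat c:=F_p(\hat\beta)$ and $j:=j_{k+1}$.

1. If $p>1/2$, then $\hat\beta$ is not a local minimum of $(\mathcal P_c^p)$ for any $c$.
2. If $p<1/2$, then $\hat\beta$ is a strict local minimum of $(\mathcal P_{\hat c}^p)$.
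3. Suppose that $p<1/2$ and that $j$ is the only maximizer of $|r_i(\hat\beta)|$. Then there is a closed ball $U$ around $\hat\beta$ with the following property. For all $c>\hat c$ close to $\hat c$, every minimizer of $\varphi$ on $\{\beta\in U:F_p(\beta)\le c\}$ lies on the branch $(J\cup\{j\},J)$.

For $k=0<s$, the third statement holds for every $p$, with $U=\mathbb R^n$.

*Proof:* Put $\hat r:=r(\hat\beta)$. For $u$ supported in $J$ and $w$ supported outside $J$,
$$\varphi(\hat\beta+u+w)-\varphi(\hat\beta)=-\hat r^{\mathsf T}w+\tfrac12\|X^{\mathsf T}(u+w)\|^2.\tag{10}$$
Replacing $x_j$ by $-x_j$ if necessary, assume that $\hat r_j>0$. Let $e_j$ be the $j$th unit vector.

1\) For small $t>0$, take $w=te_j$ and $u=\big((1-t^p/(p\hat c))^{1/p}-1\big)\hat\beta$. This leaves $F_p$ unchanged. The right side of (10) is $-t\hat r_j+O(t^{2p})$, which is negative for small $t$ when $p>1/2$.

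2\) Near $\hat\beta$, feasibility gives $F_p(w)\le\hat c-F_p(\hat\beta+u)=O(\|u\|)$. Hence $\|w\|=O(\|u\|^{1/p})=o(\|u\|^2)$. Since $J$ is independent, (10) is at least a positive multiple of $\|u\|^2$. Moreover, $u=0$ forces $w=0$.

3\) Choose $U$ so that $\hat\beta$ is the only minimizer in $U$ for $c=\hat c$. When $k=0$, this holds with $U=\mathbb R^n$. By compactness, the minimizers $\hat\beta+u+w$ tend to $\hat\beta$ as $c\downarrow\hat c$. They have $w\ne0$, because any extra budget allows a value below $\varphi(\hat\beta)$.

Replace $w$ by $w':=\|w\|_p\,e_j$. The new point stays in $U$ and has the same value of $F_p$. Let $\tilde r$ be the value of $r$ midway between the two points. Since $\sum_{i\ne j}|w_i|\le\|w\|_p-w_j$, the replacement lowers $\varphi$ by
$$\tilde r^{\mathsf T}(w'-w)\ \ge\ \Big(\tilde r_j-\max_{i\ne j}|\tilde r_i|\Big)\big(\|w\|_p-w_j\big).$$
The first factor is positive for $c$ close to $\hat c$, so minimality forces $w=w'$. The minimizer thus has support $J\cup\{j\}$. It is critical by the multiplier rule on this support, and $\lambda>0$ because $r_j\ne0$. Lemma 3 places it on the stated branch. ∎

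In [1, Example A.2], the global solution path of (1) is shown to be discontinuous for one instance with $p=0.7$. Above the threshold, this is the general behavior.

**Corollary 2 (Discontinuity for $p>1/2$).** Let $p>1/2$. Suppose that the first choice of OMP is unique and that $s\ge2$. Then no selection $c\mapsto\beta_c$ of global minima of $(\mathcal P_c^p)$ is continuous on $[0,\infty)$.

*Proof:* Suppose that such a selection is continuous. Every $\beta_c$ is critical. For small $c>0$, Theorem 4 gives $\beta_c\in\mathcal C_{\{j_1\}}$. For large $c$, the point $\beta_c$ is an OLS solution, so $\lambda(\beta_c)$ has a first positive zero $c_1$. By Lemma 1, the support is constant on $(0,c_1)$, and $\beta_{c_1}$ is either $0$ or $\beta^{(1)}$. The origin is not optimal because $r(0)\ne0$. Theorem 4.1 excludes $\beta^{(1)}$. ∎

## VI. Conclusion

We have obtained the following results for $\ell_p$-regularized least squares.

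1. *The link to OMP needs no hypothesis.* For all data, a path of critical points activates new variables exactly at the OMP iterates and ends at an OLS solution (Theorem 1.1).
2. *The path has a local description.* For almost all data, one vector field and one pivot rule continue the greedy path to the end (Theorem 1.2).
3. *Pivots are needed.* For the Gaussian designs considered, the greedy path alone succeeds with exponentially small probability (Theorem 2).
4. *The worst-case length is known.* It is exactly $(3^s-1)/2$ arcs (Theorem 3).
5. *Optimality changes at $p=1/2$.* The intermediate OMP iterates are local minima of the constrained problem below this value and are not local minima above it (Theorem 4).

The typical number of pivots for random designs remains to be determined.

## Appendix: Examples

**Example A.1 (Nearly orthogonal case).** Let $0<p<1$ and $0<\varepsilon\le1/15$. Take the Gram matrix and OLS solution
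$$G=\begin{bmatrix}1&2\varepsilon&\varepsilon\\2\varepsilon&1&0\\ \varepsilon&0&1\end{bmatrix},\qquad\beta^*=[1,1,1]^{\mathsf T}.$$
Here $r(0)=[1+3\varepsilon,\,1+2\varepsilon,\,1+\varepsilon]^{\mathsf T}$ and $r(\beta^{\{1\}})=[0,\,1-6\varepsilon^2,\,1-3\varepsilon^2]^{\mathsf T}$. Also $r_2(\beta^{\{1,3\}})=1-4\varepsilon^2/(1-\varepsilon^2)$. Thus OMP selects $1,3,2$. All these correlations have the sign of $\beta^*$, so the modified greedy path of [1, Definition 5] makes the same choices. We show that neither greedy path reaches $\beta^*$.

To do so, it would have to pass from $\beta^{\{1,3\}}$ to $\beta^*$ through positive points of $\mathcal C_{\{1,2,3\}}$. The function $\beta_2-qr_2$ is negative at the first end and positive at the second. Consider a point where it vanishes.

Put $u:=1-\beta_1$, $a_2:=1+2\varepsilon u$ and $a_3:=1+\varepsilon u$. Then $\lambda=\beta_i^q(a_i-\beta_i)$ for $i=2,3$, so $a_2,a_3>0$. For $a>0$, the maximum of $t^q(a-t)$ over $t\ge0$ is $Ha^{1+q}$, with a constant $H\ge1/4$. It is attained when $t=q(a-t)$. Therefore
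$$Ha_2^{1+q}=\lambda\le Ha_3^{1+q},$$
which gives $u\le0$. Next, $0<r_1<u+3\varepsilon$ gives $u>-3\varepsilon$. It follows that
$$\tfrac14(1-6\varepsilon^2)^2\le\lambda=r_1\beta_1^q\le(3\varepsilon+u)(1-u)\le3\varepsilon.$$
This is false for $\varepsilon\le1/15$.

The failure persists for all nearby responses. Otherwise, Lemma 1 would give a limit point with $\beta_2=qr_2$ that is either a positive point of $\mathcal C_{\{1,2,3\}}$ or a breakpoint. The first case has just been excluded. In the second case $\beta_2=r_2=0$, so $\beta^J_2=0$ for some $J\ni2$. But these entries take only the values $1+2\varepsilon$, $(1-6\varepsilon^2)/(1-4\varepsilon^2)$ and $1$.

**Example A.2 (A path through every arc).** For $i=1,\dots,h$, put $t_i:=64^{i/q}$ and $g_i:=2^{-i}/t_i$. With orthonormal vectors $e_i$, take
$$x_i:=\sqrt{g_i}\,e_i,\qquad y:=\sum_it_ix_i.$$
The numbers $b_i:=g_it_i$ and $w_i:=b_it_i^q$ satisfy
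$$b_1>\dots>b_h>0,\qquad w_{i+1}>16w_i.\tag{11}$$
By Lemma 2, a small change of the $t_i$, with the $g_i$ fixed, makes $y$ regular and preserves (11).

We have $r_i=b_i(1-\beta_i/t_i)$. Thus OMP selects $1,\dots,h$ in this order, and $\beta^J_i=t_i$ for $i\in J$. All active coordinates are positive on every arc.

Consider an arc with support $I$, and let $m:=\min I$. On this arc,
$$\lambda=r_m\beta_m^q<4w_m.\tag{12}$$
If $\beta_i=t_i/2$ for some $i>m$, then
$$\lambda\ge(b_i/2)(t_i/2)^q>w_i/4>4w_m,\tag{13}$$
which contradicts (12). So the two ends of the arc differ only in the index $m$. They are $(I,J)$ and $(I,J\triangle\{m\})$.

Encode $(I,J)$ by a word in $\{0,1,2\}^h$. The $i$th digit is $0$ for $i\notin I$, is $1$ for $i\in I\setminus J$, and is $2$ for $i\in J$. A selection or a pivot exchanges $0$ and $1$ in the first digit different from $2$. A motion exchanges $1$ and $2$ in the first nonzero digit.

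We claim that alternating these moves leads from $0^h$ through all $3^h$ words to $2^h$, ending with a motion. This is the reflected ternary Gray code. The claim is clear for $h=1$. If it holds for $h$, then the sequence for $h+1$ is
$$0^h0\ \leadsto\ 2^h0\ \to\ 2^h1\ \leadsto\ 0^h1\ \to\ 0^h2\ \leadsto\ 2^h2.$$
The three long arrows are the sequence for $h$, its reversal, and that sequence again. They are valid because both moves are involutions and, within these blocks, are unaffected by the appended digit.

Half of the $3^h-1$ moves are motions. With $h=s$, the path has $(3^s-1)/2$ arcs.

**Example A.3 (Unit-norm case).** The case $s=1$ is trivial, so let $h=s-1\ge1$. Keep the notation of Example A.2, and add a variable with index $0$. With $\theta_i:=\sqrt{1-g_i}$, take
$$x_0:=e_0,\qquad x_i:=\theta_ie_0+\sqrt{g_i}\,e_i,\qquad y:=Mx_0+\sum_{i=1}^ht_ix_i.$$
Here $M$ is large, and $(M,t)$ is slightly perturbed to make $y$ regular. Then
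$$r_0=M-\beta_0+\sum_{i=1}^h\theta_i(t_i-\beta_i),\qquad r_i=\theta_ir_0+b_i(1-\beta_i/t_i).$$
For large $M$, OMP selects $0$ first. At a breakpoint $\beta^J$ with $0\in J$, we have $r_0=0$ and $\beta_0\ge M$. Moreover, $\beta_i=t_i$ for $i\in J\setminus\{0\}$, and $r_i=b_i$ for $i\notin J$. So OMP continues with $1,\dots,h$.

Consider an arc with support $I\supsetneq\{0\}$ that starts at such a breakpoint, and let $m:=\min(I\setminus\{0\})$. On this arc, $\beta_i$ and $r_i$ are positive for $i\in I$. At any of its points where $r_0\le b_h$, we get $\beta_i<2t_i$ for $i\ge1$, and $r_m<2b_m$. Hence (12) holds there, and $\beta_0\ge M-b_h-\sum_it_i$. For large $M$, these bounds give
$$r_0=\lambda\beta_0^{-q}<b_h/2.$$
Since $r_0$ starts from zero, continuity shows that $r_0<b_h/2$ on the whole arc.

Consequently $\beta_0$ stays away from zero, and (12) and (13) apply as before. After its first arc, the path follows the Gray code of Example A.2. It has $1+(3^{s-1}-1)/2=(3^{s-1}+1)/2$ arcs.

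## References

[1] M. Yukawa and S. Amari, "$\ell_p$-regularized least squares $(0<p<1)$ and critical path," arXiv:1304.6591, 2013; *IEEE Trans. Inf. Theory*, vol. 62, 2016. Statement numbers refer to the arXiv version.

[2] K. Jeong, M. Yukawa and S. Amari, "Can critical-point paths under $\ell_p$-regularization $(0<p<1)$ reach the sparsest least squares solutions?" *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, "Least angle regression," *Ann. Statist.*, vol. 32, 2004.

[4] Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," in *Proc. Asilomar Conf.*, 1993.

[5] D. L. Donoho and Y. Tsaig, "Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

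[7] H. Zhou, A. Armagan and D. B. Dunson, "Path following and empirical Bayes model selection for sparse regression," arXiv:1201.3528, 2012.

[8] C. E. Lemke and J. T. Howson, "Equilibrium points of bimatrix games," *J. Soc. Indust. Appl. Math.*, vol. 12, 1964.

[9] G. van der Laan and A. J. J. Talman, "A restart algorithm for computing fixed points without an extra dimension," *Math. Programming*, vol. 17, 1979.

[10] L. S. Shapley, "A note on the Lemke–Howson algorithm," *Math. Programming Study*, vol. 1, 1974.

[11] S.-N. Chow, J. Mallet-Paret and J. A. Yorke, "Finding zeroes of maps: Homotopy methods that are constructive with probability one," *Math. Comp.*, vol. 32, 1978.

[12] C. B. Garcia and W. I. Zangwill, *Pathways to Solutions, Fixed Points, and Equilibria*. Prentice-Hall, 1981.

[13] J. Milnor, *Topology from the Differentiable Viewpoint*. Univ. Press of Virginia, 1965.

[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

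[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

[17] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012; arXiv:1205.0079.
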